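\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\Om}{\Omega}
\newcommand{\p}{\partial}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\n}[1]{\Vert #1\Vert}

\title[Control through a massive interface]{Control through a massive interface in several dimensions: the cost exponent and controllability to trajectories for random masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We control the heat equation in a domain of $\R^n$, $n\ge2$, from the outer side of a smooth closed hypersurface which carries mass but has no surface diffusion. For every mass density bounded above and below, and every control region away from the interface and the boundary, null controls in small time $T$ cost at least $\exp(cT^{1-n})$. This exponent is attained: for almost every positive Gaussian density of regularity $\alpha>1$ the cost is at most $C\exp(T^{1-n-\varepsilon})$, from any set of positive measure. For regularity $\alpha<1/2$ we prove almost sure local exact controllability, from any open set, to the bounded trajectories of semilinear equations. An Ahlfors regular mass of dimension $n-2<D<n(n-2)/(n-1)$ prevents null controllability in every time from interior regions away from it.
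\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\Om\subset\R^n$, $n\ge2$, be a bounded connected smooth domain. Let $\Om_-\Subset\Om$ be a smooth subdomain with connected boundary $S$, and let $\Om_+=\Om\setminus\overline\Om_-$. We want to control the system
\begin{gather}
\p_tw-\Delta w+\operatorname{div}\Phi(t,x,w)+\Psi(t,x,w)=\chi_\omega f\quad\text{in }(0,T)\times\Om_\pm,\label{e1}\\
[w]=0,\qquad M\p_tw=[\p_\nu w]\quad\text{on }(0,T)\times S,\label{e2}\\
w=0\quad\text{on }(0,T)\times\p\Om,\qquad w(0)=w_0.\label{e3}
\end{gather}
The normal $\nu$ points into $\Om_+$, and $[\cdot]$ is the value from $\Om_+$ minus the value from $\Om_-$. The function $M=M(x)>0$ is the mass density of the interface. The control $f$ acts on one side only: $\omega\subset\Om_+$. We assume that $\Phi$ and $\Psi$ are of class $C^1$ on $[0,T]\times\overline\Om\times\R$, which allows the Burgers term $w\p_{x_1}w$. For $n=1$, (\ref{e2}) is the point mass condition of the fluid--structure model studied by Imanuvilov \cite{I}.

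Set $dm=dx+M\,dS$ and $H=L^2(m)$. Let $A$ be the self-adjoint operator in $H$ defined by the form $\int_\Om|\nabla u|^2dx$ on $H^1_0(\Om)$. Thus $Au=-\Delta u$ in $\Om_\pm$ and $Au=-M^{-1}[\p_\nu u]$ on $S$. Solutions are weak solutions in $C([0,T];H)\cap L^2(0,T;H^1_0(\Om))$. Let $E_\La$ be the span of the eigenfunctions of $A$ with eigenvalues at most $\La$. Denote by $K(T)$ and $\mathcal K(\La)$ the best constants, possibly infinite, in
$$
\n{e^{-TA}u}_H\le K(T)\n{e^{-tA}u}_{L^2((0,T)\times\omega)},\qquad
\n{\phi}_H\le\mathcal K(\La)\n{\phi}_{L^2(\omega)},
$$
where $u\in H$ and $\phi\in E_\La$. By duality, $K(T)$ is the cost of null controllability when $\Phi=\Psi=0$.

{\bf Remark.} {\it Some masses have to be excluded. Let $\Om$ and $\Om_-$ be concentric balls, $M$ a constant and $\omega\Subset\Om_+$. On spherical harmonics of degree $k$ the lowest eigenvalue is $O(k)$. The radial equation then has a potential of size $k^2$, so the eigenfunction is $O(e^{-ck})$ in $\omega$. Hence $K(T)=\infty$ for small $T$.}

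We therefore consider typical masses. Put $d=n-1$ and $B=\sqrt{-\Delta_S}$. Let $(e_k)$ be a real orthonormal basis of $L^2(S)$ with $Be_k=\mu_ke_k$. A {\it Gaussian mass of regularity} $\alpha>0$ is
\begin{equation}\label{mass}
M=M_0+\sum_k(1+\mu_k)^{-\alpha-d/2}\xi_ke_k,
\end{equation}
where $M_0\in C^\infty(S)$ is positive and the $\xi_k$ are independent standard normal variables. ``Almost surely'' will mean almost surely on the event $\{\min M>0\}$, which has positive probability. The samples belong to $C^\beta(S)$ for all $\beta<\alpha$.

\begin{theorem}\label{T1}
{\rm(i)} Let $M$ be any measurable function bounded above and below by positive constants, and let $\omega\Subset\Om_+$. There is $c>0$ such that, for large $\La$ and small $T$,
$$
\mathcal K(\La)\ge\exp(c\La^{1-1/n}),\qquad K(T)\ge\exp(cT^{1-n}).
$$
{\rm(ii)} Let $M$ be a Gaussian mass of regularity $\alpha>1$. Almost surely, for every $\omega\subset\Om_+$ of positive measure and every $\varepsilon>0$ there is $C$ such that, for $\La\ge1$ and $0<T\le1$,
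$$
\mathcal K(\La)\le C\exp(\La^{1-1/n+\varepsilon}),\qquad K(T)\le C\exp(T^{1-n-\varepsilon}).
$$
\end{theorem}

So these masses are null controllable in every time, and for $\omega\Subset\Om_+$ the ratio $\log\log K(T)/\log(1/T)$ tends to $n-1$. For $n\ge3$ no mass admits the usual parabolic cost $e^{C/T}$ from such a region. For rougher masses we can also treat time dependent coefficients, and hence nonstationary targets.

\begin{theorem}\label{T2}
Let $M$ be a Gaussian mass of regularity $\alpha\in(0,1/2)$. Almost surely the following holds for all $T>0$, all $\Phi,\Psi$ as above and all nonempty open $\omega\subset\Om_+$. Let $\bar w$ be a bounded solution of (\ref{e1})--(\ref{e3}) with a control in $L^2$. If $\n{w_0-\bar w(0)}_{L^\infty(m)}$ is small enough, there are a control $f\in L^2((0,T)\times\omega)$ and a bounded solution $w$ with $w(0)=w_0$ and $w(T)=\bar w(T)$.
\end{theorem}

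On thinner sets no choice of the mass can help.

\begin{theorem}\label{T3}
Let $n\ge3$ and $n-2<D<n(n-2)/(n-1)$. In the definitions of $H$ and $A$, replace $M\,dS$ by a measure $m_0$ with compact support $\Sigma\subset\Om$ such that $cr^D\le m_0(B(x,r))\le Cr^D$ for $x\in\Sigma$, $r\le1$. Then $K(T)=\infty$ for every $T>0$ and every $\omega\Subset\Om\setminus\Sigma$.
\end{theorem}

Our positive results do not cover $1/2\le\alpha\le1$. We do not know whether the bound on $D$ is optimal.

In one dimension, null controllability was proved in \cite{DF,LTT} for a moving particle and in \cite{HM,AB} for a fixed point mass. Controllability to trajectories with a fixed interface is the result of \cite{I}. In several dimensions, the theorems of Le Rousseau, L\'eautaud and Robbiano \cite{LLR} on interfaces, and of Maniar, Meyries and Schnaubelt \cite{MMS} on dynamic boundary conditions, rely on surface diffusion. The boundary problem without it is Open problem 4.1 in \cite{CM}.

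The difficulty is that the trace $g$ approximately solves $M\p_tg+2Bg=0$. With constant coefficients this half-heat equation is not null controllable \cite{Ko}. The related Steklov eigenfunctions decay exponentially away from an analytic boundary \cite{GT}, whereas corners can slow their decay \cite{GW}.

Our proofs use the small low frequency wave which a non-analytic mass scatters from each surface mode. An observation of accuracy $e^{-R}$ recovers about $R^{n-1}$ tangential modes and $R$ time derivatives. The space $E_\La$ has about $\La^{n-1}$ dimensions, which suggests $R=\La^{1-1/n}$. A matrix concentration argument, given in the Appendix, shows that this count is attained. We also use the harmonic extension of \cite{LR,JL}, the Carleman computation of \cite{FI}, a steeper weight on the observed side as in \cite{DOP,I}, and the pair of weights of \cite{Bu}.

{\bf Notations.} The signed distance to $S$, positive in $\Om_+$, is $y$. The trace on $S$ is $\Tr$. The spectral projections of $B$ are $\Pi_{\le\mu}$, $\Pi_{>\mu}$ and $\Pi_{(\mu,\mu']}$. Unmarked norms are $L^2$ norms or operator norms. Source terms in $L^2(\Om)$ are regarded as elements of $H$ vanishing on $S$. We fix $\zeta\in C_0^\infty(-2,2)$ equal to $1$ on $[-1,1]$.

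The parameter $\La$ is large, and $\eta$ is small and fixed. A quantity is {\it negligible} if it is $O(\La^{-k})$ for every $k$. We write $X\lesssim Y$ if $X\le CY$ up to a negligible term. The symbol $\La^{a\pm}$ stands for $\La^{a\pm C\eta}$ with $C=C(n,\alpha)$. The same conventions apply with $\la$ in place of $\La$.

\section{Observability estimates}

This section is deterministic. It uses only the following property of $M$, which holds almost surely by Theorem \ref{TA}.

{\bf Condition 1.} {\it The function $M$ is positive and belongs to $C^\beta(S)$ for all $\beta<\alpha$. Let $\theta,\gamma,\delta,\eta$ be any rational numbers with
\begin{equation}\label{adm}
\begin{gathered}
1/2<\theta\le1-2\eta,\qquad 0<\eta\le c(n,\alpha)\delta,\\
\max(0,1-\alpha)+\delta\le\gamma\le1-d(1-\theta)-\delta .
\end{gathered}
\end{equation}
Then for all large integers $\la$ and all $g\in H^1(S)$, with $R=\la^\theta$,}
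\begin{multline}\label{C}
\n g\le\la^{-\gamma}\n{(B-\la M)g}\\
+\la^{\alpha+d(1-\theta)/2+}\big(\n{\Pi_{(R,2R]}(Mg)}+\n{\Pi_{\le\la^\eta R}g}+R^{-\alpha}\n{\Pi_{\le\la^{1-\eta}}g}\big).
\end{multline}

For $a\in C^\beta(S)$, $\mu,\kappa\ge1$ and every $k$ we have
\begin{equation}\label{prod}
\n{\Pi_{\le\mu}\,a\,\Pi_{>\kappa\mu}}\le C_k\n a_{C^\beta}(\mu^{-\beta}+\kappa^{-k}).
\end{equation}
To see this, write $a=a'+a''$ with $\n{a''}_\infty=O(\mu^{-\beta})$ and $\n{a'}_{C^j}=O(\mu^j)$ for all $j$. Then take adjoints and estimate $a'\Pi_{\le\mu}h$ in $H^k$.

Let $\mathcal G$ be the inverse of the Dirichlet operator $-\Delta$ on $\Om_+\cup\Om_-$. Let $\mathcal P$ be the harmonic extension from $S$ which vanishes on $\p\Om$. Then $T_j=-[\p_\nu\mathcal G^j\mathcal P]$ is a classical pseudodifferential operator of order $1-2j$, and $T_0-2B$ has order zero. In particular, the traces of elements of $D(A)$ lie in $H^1(S)$. The Sobolev continuity of $T_j$ gives, for $1\le R\le\mu$,
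\begin{equation}\label{T}
\begin{gathered}
\n{\Pi_{>R}T_j}\le CR^{1-2j}\qquad(j\ge1),\\
\n{\Pi_{(R,\mu]}T_jh}\le C_k\,\mu R^{-2j}\big(\n{\Pi_{\le\kappa\mu}h}+\kappa^{-k}\n h\big)\qquad(j\ge0).
\end{gathered}
\end{equation}

The first proposition describes functions which are negligible just outside $S$. They may depend on $t\in\R$, in which case all norms include the $L^2$ norm in $t$.

\begin{proposition}\label{P1}
Fix $\varepsilon,k_0>0$. Let $\sigma\ge\La^\varepsilon$, $\La^\varepsilon\sigma\le R\le R_1\le\La^{-\varepsilon}/\rho$ and $\rho\ge1/\La$. Let $u_j\in D(A)$, $j\ge0$, have traces $g_j$, and let $F_j\in L^2(\Om)$. Suppose, for every $j$, that $Au_j-u_{j+1}-F_j$ is negligible in $H$, that $u_j$ is negligible in $H^1(\{\rho<y<2\rho\})$, and that
$$
\n{u_j}_{H^1(\{|y|<2/\sigma\})}\lesssim\La^{k_0}\sigma^{2j},\qquad
\n{F_j}_{L^2(\{|y|<2/\sigma\})}\lesssim\sigma^{2j}\mathcal F .
$$
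Then
\begin{equation}\label{low}
\n{\Pi_{\le R_1}g_j}\lesssim\rho^{3/2}\sigma^{2j}\mathcal F ,
\end{equation}
and for all $i,k$ there is $J$ such that
\begin{equation}\label{flux}
\Big\Vert\Pi_{>R}\Big(Mg_{i+1}-\sum_{j<J}T_jg_{i+j}\Big)\Big\Vert\lesssim R^{-1/2}\sigma^{2i}\mathcal F+\La^{-k}.
\end{equation}
\end{proposition}

{\bf Proof.} In normal coordinates $dx=\mathcal J\,dy\,dS$. For $y>0$ put $U_j=\mathcal J^{1/2}\zeta(y/\rho)u_j$. Up to a term negligible in $L^2$,
$$
\p_y^2U_j=L_yU_j-U_{j+1}-\mathcal J^{1/2}\zeta(y/\rho)F_j,
$$
where $L_y$ is a smooth tangential operator of order two. Let
$$
a_{j,k}=\sup_{y\ge0}\n{(1+B^2/R_1^2)^{-k}U_j(y)}.
$$
Then $a_{j,0}\lesssim\La^{k_0}\sigma^{2j}$. Two integrations from $y=2\rho$ give
$$
a_{j,k+1}\lesssim\rho^2(R_1^2a_{j,k}+a_{j+1,k})+\rho^{3/2}\sigma^{2j}\mathcal F .
$$
By induction, $a_{j,k}\lesssim\sigma^{2j}(\La^{k_0}(\rho R_1)^{2k}+\rho^{3/2}\mathcal F)$. Since $k$ is arbitrary, (\ref{low}) follows.

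Now put $U_j=\zeta(\sigma y)u_j$ on both sides of $S$. Up to negligible terms, $-\Delta U_j=U_{j+1}+\zeta(\sigma y)F_j+Q_j$ in $\Om_\pm$. The commutator $Q_j$ is supported in $|y|\ge1/\sigma$, and its norm is at most a power of $\La$. Iterating $U_j=\mathcal Pg_j-\mathcal G\Delta U_j$, we obtain
$$
U_i=\sum_{j<J}\Big(\mathcal G^j\mathcal Pg_{i+j}+\mathcal G^{j+1}\big(\zeta(\sigma y)F_{i+j}+Q_{i+j}\big)\Big)+\mathcal G^JU_{i+J},
$$
up to a term negligible in $H^2(\Om_\pm)$. Apply $-\Pi_{>R}[\p_\nu\,\cdot\,]$ to this identity.

The operator $\p_\nu\mathcal G^{j+1}$ maps $L^2$ into $H^{2j+1/2}(S)$. So the terms with $F$ contribute $O(R^{-1/2}\sigma^{2i}\mathcal F)$, and the last term contributes $O(\La^{k_0}\sigma^{2i}R^{3/2}(\sigma/R)^{2J})$. Local elliptic regularity in $|y|<1/\sigma$ gives $\n{\p_\nu\mathcal G^{j+1}Q_{i+j}}_{H^k(S)}\le C\sigma^{k+2}\n{Q_{i+j}}$ for every $k$. Hence the commutators contribute negligibly, and (\ref{flux}) is proved. $\blacksquare$

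\begin{proposition}\label{P2}
Let Condition 1 hold with $\alpha>1$, let $\omega\subset\Om_+$ have positive measure, and let $1-1/n<\theta_*<1$. Then $\mathcal K(\La)\le\exp(\La^{\theta_*})$ for all large $\La$.
\end{proposition}

{\bf Proof.} Otherwise, along a sequence $\La\to\infty$, there are $\phi\in E_\La$ with $\n\phi_H=1$ and $\n\phi_{L^2(\omega)}\le\exp(-\La^{\theta_*})$. Fix a rational $\theta\in(1-1/n,\theta_*)$ and set $\delta=(n\theta-d)/2$, $\gamma=1-\theta+\delta$. Then (\ref{adm}) holds for small $\eta$. We also require $\theta+2\eta<\theta_*$. Put
$$
\rho=\La^{-\theta-2\eta},\qquad R_1=\La^{\theta+\eta}.
$$

{\bf Step 1.} {\it Let $p$ be a polynomial of degree at most $\La^{\theta+2\eta}$, bounded on $[0,\La]$ by a fixed power of $\La$. Then $p(A)\phi$ and its gradient are uniformly negligible on $\{x\in\Om_+:\operatorname{dist}(x,\p\Om_+)\ge\rho\}$.}

The function $U_p(x_0,x)=\cosh(x_0\sqrt A)p(A)\phi$ is harmonic in $\R\times\Om_+$. For bounded $r$, its $L^2$ norm over $|x_0|<r$ is at most $\La^Ce^{r\sqrt\La}$.

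A function which is holomorphic and bounded by $1$ in a fixed complex neighborhood of a closed ball is bounded on that ball by a constant times a positive power of its $L^2$ norm over any given subset of positive measure \cite{AE}. Thus $\phi=O(\exp(-c\La^{\theta_*}))$ on a ball. The Cauchy data of $U_1$ on $x_0=0$ are $(\phi,0)$. By the H\"older stability of the Cauchy problem \cite{LR}, $U_1$ obeys a bound of the same form on a ball of $\R^{n+1}$.

Next, $U_p=p(\p_{x_0}^2)U_1$, and the coefficients of $p$ are at most $\La^CC^{\deg p}$. Interior derivative estimates therefore lose only a factor $\exp(C\La^{\theta+2\eta}\log\La)$. By the three-ball inequality, $U_p=O(\exp(-c\La^{\theta_*}))$ on each fixed compact subset of $\R\times\Om_+$.

Fix a point of $\{0\}\times\p\Om_+$. For small $r$, consider the ball of radius $r$ in $\R\times\Om_+$ which is tangent to the boundary at this point. Let $e^{-E(r)}$ be the $L^2$ norm of $U_p$ on the concentric ball of radius $r/2$. For $r'\le r$, the corresponding ball of radius $r'/2$ lies in the concentric ball of radius $r-r'/2$. The $L^2$ norm of a harmonic function on concentric balls is a log-convex function of the logarithm of the radius. Hence
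$$
E(r')\ge\frac{r'}{2r}E(r)-r\sqrt\La-C\log\La .
$$
If $E(r)\ge cr\La^{\theta_*}$ and $r'\ge\max(\La^{-\eta}r,\rho)$, this gives $E(r')\ge\frac c4r'\La^{\theta_*}$. Every radius down to $\rho$ is reached in at most $1+1/\eta$ such steps. Since $\rho\La^{\theta_*}$ is a positive power of $\La$, interior estimates prove the claim.

{\bf Step 2.} {\it Selection of a narrow spectral window.}
Put $q=\La^{1/2-\theta-\eta}$, which tends to zero. Take $\chi\in C_0^\infty(-1,1)$ whose integer translates sum to $1$. There is $z$ with $\sqrt z\in q\mathbb Z$ such that $u=\chi((\sqrt A-\sqrt z)/q)\phi$ has norm at least $1/\La$. Here $c\le z\le2\La$. Set
$$
W=\sqrt z\,\La^{1/2-\theta},\qquad v_k=W^{-k}(A-z)^ku/\n u_H .
$$
Then $W=o(z)$, $W\le Cz^{1-\theta}$ and $\n{v_k}_H\le(3\La^{-\eta})^k$.

Each $A^jv_k$ equals $b(\sqrt A)\phi$ for an even function $b$ with $|b^{(i)}|\le C_i\La^Cq^{-i}$, where the power $C$ does not depend on $i$. By Jackson's theorem, $b$ is approximated on $[-\sqrt\La,\sqrt\La]$, with negligible error, by an even polynomial of degree at most $\La^{\theta+2\eta}$. So $A^jv_k$ is negligible in $H^1$ on the set of Step 1. Proposition \ref{P1} therefore applies to $u_j=A^jv_k$ with $\mathcal F=0$. The resulting estimates are uniform in $k$, because only finitely many $k$ matter at any given order of accuracy. Poincar\'e's inequality in the normal direction also gives
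$$
\n{v_0}_{L^2(\Om_+)}\lesssim\rho\sqrt\La\to0 .
$$

We claim that $\sup_k\n{\Tr v_k}$ is not negligible. Suppose that it is. Multiply $v_0$ by a function in $C^\infty_0(\Om)$ equal to $1$ near $\overline\Om_-$, and mollify at the scale $\La^{-2}$. The jump of $\p_\nu v_0$ and the commutator with the cutoff are negligible. So the resulting $\varphi\in C_0^\infty(\Om)$ satisfies $\n{(\Delta+z)\varphi}\lesssim q\sqrt z$. The identities
$$
2\n{\nabla\varphi}^2=-((\Delta+z)\varphi,2x\cdot\nabla\varphi+n\varphi),\qquad
z\n\varphi^2=\n{\nabla\varphi}^2+((\Delta+z)\varphi,\varphi)
$$
give $\sqrt z\n\varphi\le C\n{(\Delta+z)\varphi}$. Thus $v_0\to0$ in $L^2(\Om_-)$ as well, which contradicts $\n{v_0}_H=1$.

Along a subsequence, the supremum is therefore at least a fixed power of $1/\La$, and it is attained at a fixed $k$. Shift the index and divide by this supremum. The traces $h_k=\Tr v_k$, $k\ge0$, then satisfy
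$$
\n{h_k}\le\n{h_0}=1,\qquad\Tr Av_k=zh_k+Wh_{k+1}.
$$

{\bf Step 3.} {\it The equation on $S$.}
Let
$$
Z(\mu)=\sup_k\n{\Pi_{\le\mu}h_k},\qquad Y_k=M(zh_k+Wh_{k+1}).
$$
First use Proposition \ref{P1} with $\sigma=\sqrt\La$ and $R=\La^\theta$. It shows that $Z(R_1)$ is negligible and that $\n{Bh_0}\lesssim z$. Hence $z\ge cR_1$. We may now use it again with
$$
\sigma=\sqrt{2z},\qquad R=\la^\theta,\qquad\la=\lfloor z/2\rfloor .
$$
Let $\kappa=\la^{\eta/(4k_1)}$, where $k_1$ is a large integer, and let $\beta=\alpha-\eta$. For $2R\le\mu\le\la$, (\ref{flux}), (\ref{T}) and (\ref{prod}) give
\begin{equation}\label{Y}
\n{\Pi_{(R,\mu]}Y_k}\lesssim\mu Z(\kappa\mu),\qquad
\n{\Pi_{\le R}Y_k}\lesssim\la\big(R^{-\beta}Z(\kappa\mu)+\mu^{-\beta}\big).
\end{equation}
For the second bound we split $h_k$ at the frequencies $R_1$ and $\kappa\mu$.

The first bound shows that $\Pi_{(R,2R]}Y_k$ is negligible. As $W=o(z)$, taking the supremum over $k$ shows that $\Pi_{(R,2R]}(Mh_0)$ is negligible. In the same way, applying (\ref{prod}) to $1/M$,
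$$
Z(\mu)\lesssim\la^{-1}\sup_k\n{\Pi_{\le\kappa\mu}Y_k}+\mu^{-\beta}
\lesssim\la^{-\eta/4}Z(\kappa^2\mu)+\mu^{-\beta}
$$
for $\la^{1-\eta}\le\mu\le\la^{1-\eta/2}$. After $k_1$ iterations, with $k_1\ge4\alpha/\eta$, we get $Z(\la^{1-\eta})\lesssim\la^{-\alpha+}$.

Now (\ref{Y}) gives $\n{\Pi_{\le R}Y_0}\lesssim\la^{1-\alpha+}\le1$, while (\ref{flux}) gives $\n{\Pi_{>R}(Y_0-2Bh_0)}\lesssim\la/R$. Therefore $\n{(B-\la M)h_0}\lesssim\la^{1-\theta}$. Inserting these bounds into (\ref{C}) yields
$$
1\lesssim\la^{-\delta}+\la^{d(1-\theta)/2-\theta\alpha+}.
$$
Since $d(1-\theta)/2<1/2<\theta\alpha$, this is false for small $\eta$ and large $\la$. $\blacksquare$

\begin{proposition}\label{P3}
Let Condition 1 hold with $\alpha<1/2$, and let $\omega\subset\Om_+$ be open and nonempty. For $T,L>0$ there is $C$ such that every solution of $\p_tu+Au=b\cdot\nabla u+cu$, with measurable coefficients satisfying $|b(t,x)|,|c(t,x)|\le L$, obeys
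$$
\n{u(T)}_H\le C\n u_{L^2((0,T)\times\omega)}.
$$
\end{proposition}

{\bf Proof.} We shall prove that, for large $\La$ and $\La^{-\eta}\le\tau\le\min(1,T)$,
\begin{equation}\label{int}
\n{u(\tau)}_H\le e^{\La\tau/200}\n u_{L^2((0,\tau)\times\omega)}+e^{-\La\tau/40}\n{u(0)}_H .
\end{equation}
This suffices, by an iteration of the kind used in \cite{LR,Mi}. Put $t_k=\sum_{j\ge k}j^{-2}$ and $x_k=2^kk^{-2}$. Apply (\ref{int}) on $(t_{k+1},t_k)$ with $\La=2^k$, for all $k\ge k_0$. For $k>k_0$, the $k$-th observation enters the resulting bound for $u(t_{k_0})$ with a factor at most $e^{x_k/200-x_{k-1}/40}\le e^{-x_k/200}$. These factors are summable, and the remainder tends to zero. The energy estimate then passes from $t_{k_0}$ to $T$.

For the proof of (\ref{int}) set
\begin{gather*}
s=\La^{1/2+\eta},\qquad\sigma=\La^{1/2+2\eta},\qquad s_+=\La^{1-2\eta},\\
\rho=\La^{3\eta-1},\qquad R_1=\La^{1-4\eta},\qquad R=\La^{1-14\eta}.
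\end{gather*}
Let $\ell(t)=-\La(t-\tau/2)^2/(2\tau)$ on $[0,\tau]$. Extend it to $\R$ so that $|\ell'|\le\La$ and $|\ell^{(j)}|\le C_j\La\tau^{1-j}$ for $j\ge2$. From now on norms include integration over $t\in\R$, and $|w|_s=\n{\nabla w}+s\n w_{L^2(\R\times\Om)}$.

{\bf Step 1.} {\it The weights.}
Fix a ball $\omega_0\Subset\omega$. Solve $\Delta\varphi_1=1$ in $\Om_-$ with $\varphi_1|_S=0$. After a small compactly supported perturbation, $\varphi_1$ is a Morse function without local maxima in $\Om_-$, and $\p_\nu\varphi_1>0$ on $S$. Extend it smoothly so that it is positive on $\overline\Om_+\setminus S$ and has negative outward derivative on $\p\Om$. As in \cite{FI}, we arrange that its critical points in $\Om_+$ lie in $\omega_0$.

Let $\varphi_2$ be the composition of $\varphi_1$ with a diffeomorphism, compactly supported in $\Om_-$, which exchanges each critical point there with a nearby regular point where $\varphi_1$ is larger. Put $\psi_i=e^{a\varphi_i}-1$ with a large constant $a$. The critical points of $\psi_i$ lie in $\omega_0\cup O_i$, where $O_i\Subset\Om_-$ is open and $\psi_i<\psi_{3-i}$ on $\overline O_i$.

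Let $\psi=\psi_i$ and $P_s=e^{s\psi}(\p_t-\ell'-\Delta)e^{-s\psi}$. For $w\in H^1(\R;L^2(\Om))\cap L^2(\R;H^2\cap H^1_0(\Om))$ we have
\begin{equation}\label{carl}
|w|_s\le Cs^{-1/2}\n{P_sw}+C|w|_{s,\omega_0\cup O_i},
\end{equation}
where the last norm is restricted to $\omega_0\cup O_i$. The same holds with $s_+$ in place of $s$. Indeed, let $q=a^2e^{a\varphi_i}|\nabla\varphi_i|^2$. Then $P_s=L_1+L_2-sq$, where
$$
L_1=-\Delta-s^2|\nabla\psi|^2-\ell',\qquad L_2=\p_t+2s\nabla\psi\cdot\nabla+s(\Delta\psi+q).
$$
Integrate by parts and drop the nonnegative term on $\p\Om$. Since $s|\ell'|+|\ell''|=o(s^3)$,
\begin{multline*}
(L_1w,L_2w)\ge s\int\big(2\psi''(\nabla w,\nabla w)+q|\nabla w|^2\big)\\
+s^3\int\big(2\psi''(\nabla\psi,\nabla\psi)-q|\nabla\psi|^2-o(1)\big)w^2 .
\end{multline*}
For large $a$ both integrands are coercive outside $\omega_0\cup O_i$. This proves (\ref{carl}).

Take $\chi\in C_0^\infty(0,\tau)$ equal to $1$ on $[\tau/4,3\tau/4]$, with $|\chi'|\le C/\tau$. Put $v=e^\ell\chi u$, $g=\Tr v$ and $w_i=e^{s\psi_i}v$. Then
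$$
(\p_t-\ell'+A)v=F+r,\qquad F=b\cdot\nabla v+cv,\qquad r=e^\ell\chi'u .
$$
Define
$$
N=|w_1|_s+|w_2|_s+\La\n g,\qquad\mathcal O=\n v_{L^2(\R;H^1(\omega_0))}+\n r_{L^2(\R;H)},
$$
and normalize $u$ so that $N+\exp(\La^{1-3\eta/2})\mathcal O=1$. We shall show that $N=o(1)$, uniformly in $u$ and $\tau$. This gives $N\le\exp(\La^{1-3\eta/2})\mathcal O$. The energy and Caccioppoli inequalities give
$$
\n{u(\tau)}_H\le e^{Cs}N,\qquad
\mathcal O\le C\tau^{-1}\big(\n u_{L^2((0,\tau)\times\omega)}+e^{-\La\tau/32}\n{u(0)}_H\big).
$$
As $\La^{1-3\eta/2}=o(\La\tau)$, (\ref{int}) will follow. Note that $e^{Cs_+}\mathcal O$ is negligible.

{\bf Step 2.} {\it The observed side.}
Apply (\ref{carl}), with the parameter $s_+$, to the function equal to $e^{s_+\psi_1}(1-\zeta(s_+y))v$ in $\Om_+$ and to $0$ in $\Om_-$. The lower order terms are absorbed. The commutators with the cutoff are $O(\La^2)$, because the weight is bounded on their support. Since $s_+\psi_1\ge c\La^\eta$ where $y\ge\rho$, the function $v$ is negligible in $L^2(\R;H^1(\{y>\rho\}))$.

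{\bf Step 3.} {\it High time frequencies.}
Let $\Theta=\zeta(-i\p_t/\sigma^2)$. The kernel of $\Theta$ shows that
$$
\n{[\Theta,\ell']}\le C,\qquad\n{[\Theta,\ell']\p_t}\le\La^{1+},\qquad\n{\Theta(\ell'-\p_t)^j}\le C_j\sigma^{2j}.
$$
The function $\psi_i$ is smooth across $S$, so conjugation by $e^{s\psi_i}$ creates no term on $S$. Put $w'=(1-\Theta)w_i$ and $X=\n{\p_tw'}_H+\n{Aw'}_H$. The equation gives
$$
X\le2\n{(\p_t+A)w'}_H\lesssim s\n{\nabla w'}+s^2\n{w'}_H+1 .
$$
Also $\n{w'}_H\le X/\sigma^2$ and $\n{\nabla w'}\le X/\sigma$. Hence $X\lesssim1$, and
\begin{equation}\label{high}
|(1-\Theta)w_i|_s+\La\n{(1-\Theta)g}\lesssim\La^{-4\eta}.
\end{equation}

{\bf Step 4.} {\it The interface.}
Proposition \ref{P1} applies to $u_j=\Theta(\ell'-\p_t)^jv$, with $\mathcal F=1$. We have $\n{g_j}\lesssim\La^{j-1+}$. From (\ref{low}), (\ref{flux}) and (\ref{T}),
\begin{equation}\label{a}
\n{\Pi_{\le R_1}g_j}\lesssim\La^{j-3/2+},\qquad\n{\Pi_{(R,\La^{1-5\eta}]}(Mg_1)}\lesssim\La^{-1/2+}.
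\end{equation}
Use (\ref{flux}) above the frequency $R$, and (\ref{prod}) with (\ref{a}) below it. This gives
\begin{equation}\label{b}
\n{Mg_{i+1}-2Bg_i}\lesssim\La^{i-\alpha+},\qquad i=0,1 .
\end{equation}

The operator $\mathcal A=2M^{-1}B$ is self-adjoint in $L^2(M\,dS)$. In that space
$$
\n{(\p_t+\mathcal A-\ell')g_1}^2=\n{\p_tg_1}^2+\n{(\mathcal A-\ell')g_1}^2+(\ell''g_1,g_1).
$$
Moreover $g_2-(\ell'-\p_t)g_1=[\Theta,\ell'](\ell'-\p_t)g$ has norm at most $\La^{0+}$. Since $|\ell''|\le\La^{1+}$ and $\alpha<1/2$, (\ref{b}) yields
\begin{equation}\label{c}
\n{(B-\tfrac12\ell'M)g_1}\lesssim\La^{1-\alpha+}.
\end{equation}

Fix a rational $\gamma\in(1-\alpha,1)$. For small $\eta$, all real $|\la|\le\La$ and all $h\in H^1(S)$,
$$
\n h\le\La^{-\gamma+}\n{(B-\la M)h}+\La^{\alpha+}\big(\n{\Pi_{\le R_1}h}+\n{\Pi_{(R,\La^{1-5\eta}]}(Mh)}\big).
$$
For $\la\ge\La^{1-6\eta}$ this follows from (\ref{C}) at $\lfloor\la\rfloor$, with $\theta=1-8\eta$ and with $4\eta$ in place of $\eta$. For $|\la|\le\La^{1-6\eta}$ it follows from $R_1\n{\Pi_{>R_1}h}\le\n{Bh}$. For $\la\le-\La^{1-6\eta}$ it follows from the positivity of $B$ and $M$.

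Apply this inequality to $g_1(t)$, with $\la=\ell'(t)/2$. By (\ref{a}) and (\ref{c}), $\n{g_1}\lesssim\La^{-\delta_1+}$, where
$$
\delta_1=\min(\gamma+\alpha-1,\ 1/2-\alpha)>0 .
$$
Then (\ref{a}), and (\ref{b}) with $i=0$, give $\La\n{\Theta g}=\La\n{g_0}\lesssim\La^{-\delta_1+}$.

{\bf Step 5.} {\it Crossing the interface.}
In the sense of distributions on $\R\times\Om$ we have $P_s\Theta w_i=f_0+h\,dS$. Here $\n{f_0}\lesssim1$, and $h=-[\p_\nu u_0]$ satisfies $\n h\lesssim\n{g_1}$. For a large constant $C_1$, the Dirichlet problem $(P_s+C_1s^2)p=h\,dS$ on $\R\times\Om$ is coercive. The trace inequality $\n{\Tr p}\le Cs^{-1/2}|p|_s$ shows that its solution satisfies $|p|_s\le Cs^{-1/2}\n h$.

Now $P_s(\Theta w_i-p)=f_0+C_1s^2p$ belongs to $L^2$. So $\Theta w_i-p$ has the regularity required in (\ref{carl}). The norm of $\Theta w_i$ on $\omega_0$ is negligible. So is its norm on $O_i$, by comparison with $w_{3-i}$. Hence
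$$
|\Theta w_i|_s\lesssim s^{-1/2}+\n{g_1}.
$$
Together with (\ref{high}) and Step 4, this gives $N=o(1)$ for small $\eta$. $\blacksquare$

\section{Proofs of Theorems \ref{T1}--\ref{T3}}

{\bf Proof of Theorem \ref{T1}.} The bound for $\mathcal K$ in (ii) follows from Theorem \ref{TA}, Proposition \ref{P2} and the monotonicity of $\mathcal K$. By \cite{Mi}, if $\mathcal K(\La)\le Ce^{C\La^\theta}$ for all $\La$, with $\theta<1$, then $K(T)\le C\exp(CT^{-\theta/(1-\theta)})$ for $T\le1$. As $\theta$ decreases to $1-1/n$, the exponent $\theta/(1-\theta)$ decreases to $n-1$. This proves (ii).

For (i), let $\phi\in E_\La$ have norm one, and put $u(t)=e^{-tA}\phi$ for complex $t$. The function $\cosh(x_0\sqrt A)u(t)$ is harmonic away from the mass. So $u(t)$ extends holomorphically to a fixed complex neighborhood of $\overline\omega$, where it is bounded by $Ce^{\sqrt\La+\La|t|}$. Cover $\overline\omega$ by finitely many balls $B(x_i,r)$ such that the complex balls of radius $2r$ with the same centers lie in this neighborhood.

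Vanishing to order $k$ at all the $x_i$ imposes at most $Ck^n$ linear conditions on $\phi$. We can meet them with $k\ge c(\dim E_\La)^{1/n}$. By the heat equation, the holomorphic function
$$
\xi\mapsto u\big(\xi^2t,\ x_i+\xi(x-x_i)\big),\qquad|\xi|\le2,
$$
then vanishes to order $k$ at $0$, for $0\le t\le T$ and $x\in B(x_i,r)$. The Schwarz lemma gives $|u|\le C2^{-k}e^{\sqrt\La+4\La T}$ on $[0,T]\times\omega$. On the other hand $\n{u(T)}_H\ge e^{-\La T}$. Therefore
\begin{equation}\label{count}
\begin{aligned}
\log\mathcal K(\La)&\ge c(\dim E_\La)^{1/n}-\sqrt\La-C,\\
\log\big(\sqrt T\,K(T)\big)&\ge c(\dim E_\La)^{1/n}-\sqrt\La-5\La T-C .
\end{aligned}
\end{equation}

If the mass is Ahlfors regular of dimension $D$, there are $cr^{-D}$ disjointly supported bumps of radius $r$ centered on its support. Each has energy at most $Cr^{n-2}$ and squared norm at least $cr^D$. By the min-max principle,
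\begin{equation}\label{weyl}
\dim E_\La\ge c\La^{D/(D+2-n)}.
\end{equation}
For $D=n-1$ and $n\ge3$, (\ref{count}) and (\ref{weyl}) prove (i). For the bound on $K(T)$ one takes $\La=c'T^{-n}$ with $c'$ small.

For $n=2$ the classical argument applies. Take $u_0\in H$ of norm one, supported at distance $r>0$ from $\omega$. The Gaffney estimate $\n{e^{-tA}u_0}_{L^2(\omega)}\le e^{-r^2/4t}$ holds because $dx\le dm$. It gives $K(T)\ge e^{c/T}$. Projecting $e^{-A/\sqrt\La}u_0$ onto $E_\La$ gives $\mathcal K(\La)\ge e^{c\sqrt\La}$. $\blacksquare$

{\bf Proof of Theorem \ref{T2}.} Let Condition 1 hold, and choose balls $\omega_0\Subset\omega_1\Subset\omega$. The difference $z=w-\bar w$ must solve
\begin{equation}\label{z}
\p_tz+Az+\operatorname{div}(b(z)z)+c(z)z=\chi_\omega f,\qquad z(0)=z_0 .
\end{equation}
Here $f$ denotes the difference of the controls, $b(z)=\int_0^1\p_w\Phi(t,x,\bar w+rz)\,dr$, and $c(z)$ is defined likewise from $\Psi$. Truncate the argument $z$ of $b$ and $c$ to $[-1,1]$. The coefficients are then bounded, and continuous in $z$.

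We use Kakutani's theorem as in \cite{FZ}. Given $\hat z\in L^2((0,T)\times\Om)$, freeze the coefficients at $b(\hat z)$ and $c(\hat z)$. After time reversal, the adjoint equation is of the form treated in Proposition \ref{P3}. So there are solutions with $z(T)=0$ whose controls are supported in $\omega_0$ and have norm at most $C\n{z_0}_H$, with $C$ independent of $\hat z$.

These solutions form a nonempty convex set. By the energy estimate and the Aubin--Lions lemma, all these sets lie in one compact subset of $L^2$. The graph of the resulting map is closed, by dominated convergence of the coefficients. A fixed point $z$ solves the truncated equation and vanishes at time $T$. Schauder's theorem likewise gives a solution $z^0$ of the truncated equation with $f=0$.

Let $k\ge\n{z_0}_{L^\infty(m)}$, and let $\varphi\in C^\infty(\overline\Om)$ vanish on $\omega_0$. Testing the equation with $\varphi^2(z-k)_+$ gives
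\begin{multline*}
\sup_t\n{\varphi(z-k)_+}_H^2+\iint|\nabla(\varphi(z-k)_+)|^2\\
\le C\iint_{\{z>k\}}\big((\varphi^2+|\nabla\varphi|^2)(z-k)^2+\varphi^2k^2\big).
\end{multline*}
The same holds for $-z$. Since $H^1_0(\Om)\subset L^p(m)$ for some $p>2$, De Giorgi's iteration \cite[Ch.~II]{LSU} applies. It bounds $|z|$ outside $\omega_1$ by
$$
C\big(\n{z_0}_{L^\infty(m)}+\n z_{L^2(0,T;H)}\big)\le C'\n{z_0}_{L^\infty(m)}.
$$
The same bound holds for $z^0$ everywhere. Take $z_0$ so small that this bound is less than $1$.

Choose $\varphi\in C_0^\infty(\omega)$ with $0\le\varphi\le1$ and $\varphi=1$ near $\overline\omega_1$. Set
$$
\tilde z=(1-\varphi)z+\varphi\,(1-t/T)z^0 .
$$
Then $|\tilde z|\le1$, $\tilde z(0)=z_0$ and $\tilde z(T)=0$. Outside $\operatorname{supp}\varphi$, $\tilde z$ solves the untruncated equation (\ref{z}) with zero right-hand side. The residual lies in $L^2$ by the chain rule, since $\Phi\in C^1$ and $\bar w,z,z^0\in L^2(0,T;H^1)$. We take this residual as $f$. $\blacksquare$

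{\bf Proof of Theorem \ref{T3}.} Since $D>n-2$, the space $H^1_0(\Om)$ embeds compactly in $L^2(dx+m_0)$ \cite{Ma}. So $A$ has discrete spectrum, and the proofs of (\ref{count}) and (\ref{weyl}) apply. The upper bound on $D$ means that $D/(D+2-n)>n$. Letting $\La\to\infty$ in (\ref{count}) gives $K(T)=\infty$. $\blacksquare$

\section{Appendix}

\begin{theorem}\label{TA}
For every $\alpha>0$, the mass (\ref{mass}) satisfies Condition 1 almost surely.
\end{theorem}

{\bf Proof.} There are countably many parameters satisfying (\ref{adm}), so we may fix them. We use three known facts.

First, the pointwise Weyl law \cite{Ho} and Sobolev's inequality give, uniformly on $S$,
$$
\sum_{\mu_k\le\mu}e_k^2=c_d\mu^d+O(\mu^{d-1}),\qquad\sum_{\mu_k\le\mu}|\nabla^je_k|^2\le C\mu^{d+2j}.
$$
Second, $\n{[B,a]}\le C\n a_{C^1}$, by Calder\'on's commutator estimate \cite{Ta}. Third, for deterministic $d_1\times d_2$ matrices $C_k$, \cite[Theorem 1.5]{Tr} implies
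\begin{equation}\label{tropp}
\Big(\mathbb E\Big\Vert\sum\xi_kC_k\Big\Vert^p\Big)^{2/p}\le C(p)\log(d_1+d_2)\max\Big(\Big\Vert\sum C_kC_k^*\Big\Vert,\Big\Vert\sum C_k^*C_k\Big\Vert\Big).
\end{equation}

{\bf Step 1.} {\it Splitting the mass.}
Let $M^\sharp$ be the part of the series (\ref{mass}) with $\mu_k>\la^{1-2\eta}$, and let $M^\flat=M-M^\sharp$. We use Gaussian moments and the inequality
\begin{equation}\label{GN}
\n h_\infty\le C\n h_{L^p}^{1-d/p}\n h_{W^{1,p}}^{d/p},\qquad p>d .
\end{equation}
For any fixed part $G$ of the series with $\mu\le1+\mu_k\le2\mu$, they give $(\mathbb E\n G_{C^j}^p)^{1/p}\le C\mu^{j-\alpha+d/p}$. Interpolate in $j$, sum over dyadic $\mu$ with $p$ large, and apply the Borel--Cantelli lemma. Almost surely $M\in C^\beta$ for all $\beta<\alpha$, and for each $j$ and all large integers $\la$,
\begin{gather*}
\n{M^\sharp}_\infty\le\la^{-\alpha+},\qquad\n{M^\flat}_{C^{\alpha-\eta}}\le\la^\eta,\\
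\n{M^\flat}_{C^1}\le\la^\gamma,\qquad\n{M^\flat}_{C^j}\le\la^{1+(1-2\eta)j}.
\end{gather*}
The last bound makes $\Pi_{\le2R}M^\flat\Pi_{>\la^{1-\eta}}$ negligible. With (\ref{prod}) we get, for $\n g=1$,
$$
\n{\Pi_{\le2R}(M^\flat g)}\lesssim\la^{0+}\big(\n{\Pi_{\le\la^\eta R}g}+R^{-\alpha}\n{\Pi_{\le\la^{1-\eta}}g}\big).
$$
Put $Xg=\Pi_{(R,2R]}(M^\sharp g)$ and $a=\la^{-\alpha-d/2}$. It remains to prove that
\begin{equation}\label{goal}
\n g=1\ \text{ and }\ \n{(B-\la M)g}\le\la^\gamma\quad\Longrightarrow\quad\n{Xg}\ge aR^{d/2}\la^{0-}.
\end{equation}

We condition on $M^\flat$, and assume that $1/L\le M^\flat\le L$ and $\n{M^\flat}_{C^1}\le\la^\gamma$. Almost surely this holds for some integer $L$ and all large $\la$. The exceptional events below have conditional probability $O(\la^{-2})$. So, for each $L$, only finitely many of them occur.

{\bf Step 2.} {\it Spectral windows.}
The operator $\mathcal L=-(M^\flat)^{-2}\Delta_S$ is self-adjoint in $L^2((M^\flat)^2dS)$. For $\la^\gamma\le W\le\la/2$, let $V(W)$ be the spectral subspace of $\sqrt{\mathcal L}$ for the interval $[\la-W,\la+W]$. We claim that
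\begin{equation}\label{sup}
\n g_\infty^2\le C\la^{d-1}W\n g^2,\qquad g\in V(W).
\end{equation}

Let $\n g=1$ and $h=-\Delta_Sg-\la^2(M^\flat)^2g$, so that $\n h\le C\la W$. We use a multiplier of Morawetz type. Fix $x\in S$. Let $q$ be a smooth function equal to $\operatorname{dist}(\cdot,x)^2$ near $x$ and positive elsewhere, chosen uniformly in $x$. For $1/\la\le r\le1$ put $\varphi=(r^2+q)^{1/2}$ and $\varpi=r^2\varphi^{-3}$. Then
$$
\varphi''\ge\varpi-C,\qquad|\nabla\varphi|+r|\Delta\varphi|\le C,\qquad|\Delta^2\varphi|+|\Delta\varpi|\le Cr^{-2}\varpi .
$$
The identities
\begin{align*}
\int h(2\nabla\varphi\cdot\nabla g+g\Delta\varphi)&=\int\Big(2\varphi''(\nabla g,\nabla g)-\tfrac12g^2\Delta^2\varphi+\la^2g^2\nabla\varphi\cdot\nabla(M^\flat)^2\Big),\\
\int h\varpi g&=\int\Big(\varpi|\nabla g|^2-\tfrac12g^2\Delta\varpi-\la^2(M^\flat)^2\varpi g^2\Big)
\end{align*}
give $\la^2\int\varpi g^2\le Cr^{-2}\int\varpi g^2+C\la^2W$. Taking for $r$ a large multiple of $1/\la$, we obtain
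$$
\int_{B(x,1/\la)}g^2\le CW/\la .
$$
The same bound holds for $g^{(j)}=\la^{-2j}\mathcal L^jg\in V(W)$, and $-\Delta_Sg^{(j)}=\la^2(M^\flat)^2g^{(j+1)}$. Finitely many interior $W^{2,p}$ estimates at the scale $1/\la$ now give (\ref{sup}).

Let $W_i=2^i\la^{\gamma+\delta/2}$ for those $i\ge0$ with $W_i\le\la/2$, and let $V_i=V(W_i)$. By (\ref{sup}) and (\ref{adm}), any $L^2(S)$-orthonormal basis $(\phi_j)$ of $V_i$ satisfies
\begin{equation}\label{P}
\sum_j\phi_j(x)^2\le P_i:=C2^i\la^{-\delta/2}R^d .
\end{equation}

{\bf Step 3.} {\it Concentration.}
On $V_i$ we have $X=\sum a_k\xi_kA_k$, where $A_kg=\Pi_{(R,2R]}(e_kg)$ and $0\le a_k\le a\la^{0+}$. Parseval's identity and (\ref{P}) give
$$
\sum_kA_kA_k^*\le P_i,\qquad\sum_kA_k^*A_k\le CR^d .
$$
By (\ref{tropp}) and Markov's inequality, outside an exceptional event,
\begin{equation}\label{up}
\n{X|_{V_i}}\le2^{i/2}aR^{d/2}\la^{0+}\quad\text{for all }i .
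\end{equation}

Now restrict $X$ to $V_0$, and let $X'$ be an independent copy. The matrices $Y_\pm=(X\pm X')/\sqrt2$ are again independent copies of $X$, and $X^*X-X'^*X'=Y_+^*Y_-+Y_-^*Y_+$. By Jensen's inequality,
$$
\mathbb E\n{X^*X-\mathbb EX^*X}^p\le2^p\,\mathbb E\n{X^*X'}^p .
$$
Apply (\ref{tropp}) to $X^*X'=\sum a_k\xi_k'X^*A_k$, conditionally on $X$. The two variances are at most $a^2\la^{0+}$ times
$$
P_0\n X^2\qquad\text{and}\qquad\sup_x\sum_j(X\phi_j)(x)^2 .
$$
For the second we used $\sum_k\n{X^*A_kg}^2=\int g^2\sum_j(X\phi_j)^2$.

By Parseval's identity and (\ref{P}), the Gaussian vector $((X\phi_j)(x))_j$ has second moment at most $a^2P_0R^d\la^{0+}$. Its gradient obeys the same bound with an extra factor $R^2$. By (\ref{GN}) with $p$ large, the supremum over $x$ costs only a further factor $\la^\eta$ in the moments. Hence, outside an exceptional event,
\begin{equation}\label{dev}
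\n{X^*X-\mathbb EX^*X}\le a^2(P_0R^d)^{1/2}\la^{0+}\le a^2R^d\la^{-\delta/4+}.
\end{equation}

To bound the mean from below, let $g\in V_0$ with $\n g=1$, and let $l$ run over the indices with $R<\mu_l\le2R$. Then
$$
\sum_l\n{ge_l}^2\ge cR^d,\qquad\sum_l\n{\nabla(ge_l)}^2\le C\la^2R^d .
$$
So the frequencies above $\la^{1+\eta}$ contribute $o(R^d)$ to the first sum. Next write $g=\mathcal L\tilde g$, where $\n{\nabla\tilde g}\le C/\la$. With $b_l=(M^\flat)^{-2}e_l$ we have
$$
ge_l=-\operatorname{div}(b_l\nabla\tilde g)+\nabla b_l\cdot\nabla\tilde g .
$$
So the frequencies up to $\la^{1-2\eta}$ contribute at most $C(\la^{2-4\eta}+R^2+\la^{2\gamma})\la^{-2}R^d=o(R^d)$. At the remaining frequencies $a_k\ge a\la^{0-}$. Therefore
$$
\mathbb E\n{Xg}^2=\sum_{l,k}a_k^2(ge_l,e_k)^2\ge a^2R^d\la^{0-}.
$$
Since $\eta/\delta$ is small, (\ref{dev}) yields
\begin{equation}\label{down}
\n{Xg}\ge aR^{d/2}\la^{0-}\n g,\qquad g\in V_0 .
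\end{equation}

{\bf Step 4.} {\it Conclusion.}
Let $g$ satisfy the hypotheses of (\ref{goal}). Then $\n{(B-\la M^\flat)g}\le2\la^\gamma$. For $\varphi\in H^1(S)$,
\begin{multline*}
(Bg,B\varphi)-\la^2(M^\flat g,M^\flat\varphi)\\
=\big((B-\la M^\flat)g,(B+\la M^\flat)\varphi\big)+\la\big([B,M^\flat]g,\varphi\big).
\end{multline*}
The left side is the form of $\mathcal L-\la^2$. The right side is at most $C\la^\gamma\n{(\sqrt{\mathcal L}+\la)\varphi}$ in modulus. Thus $\n{(\sqrt{\mathcal L}-\la)g}\le C\la^\gamma$.

Decompose $g=\sum_ig_i+g_\infty$ spectrally, with $g_i\in V_i$. Then
$$
\n{g_0}\ge\tfrac12,\qquad\n{g_i}\le C2^{-i}\la^{-\delta/2}\quad(i\ge1),\qquad\n{g_\infty}\le C\la^{\gamma-1}.
$$
By (\ref{down}), (\ref{up}) and the bound for $\n{M^\sharp}_\infty$,
$$
\n{Xg}\ge aR^{d/2}\big(\la^{0-}-\la^{-\delta/2+}\big)-\la^{\gamma-1-\alpha+}.
$$
Here $aR^{d/2}=\la^{-\alpha-d(1-\theta)/2}$ and $\gamma-1\le-d(1-\theta)-\delta$. This proves (\ref{goal}), and with it the theorem. $\blacksquare$

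\end{document}
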